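# THE KKT SYSTEM OF SEMI-INFINITE PROGRAMMING IS COMPLETE FOR COLORED POLYNOMIAL LOCAL SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-type methods for semi-infinite programming solve a finite system made of the multiplier rule, first-order conditions on the active indices, and a feasibility test at quadrature nodes. We determine the complexity of solving this system, in the Fritz John normalization, to an accuracy $\epsilon$ written in binary. The data are assumed to be smooth with known derivative bounds, a feasible point is given, and the constraints at the nodes confine the variables to a known ball. The problem is complete for CPLS, a class from bounded arithmetic that contains the local search class PLS and is strictly larger relative to an oracle. Hardness needs only three decision variables and a linear objective, and it holds under a constraint qualification. The constraint can be either a circuit-defined function on an interval or an explicit quartic polynomial on a high-dimensional box. We also consider deterministic merit function methods that, within their initial level set, stall only at $\epsilon$-solutions. On normalized problems with three variables they need at least $c\epsilon^{-1/6}$ pointwise evaluations per iteration. With $n$ variables, $O(n\epsilon^{-4})$ evaluations besides those at the nodes suffice, whatever the dimension of the index set.

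**Key words.** semi-infinite programming, Karush–Kuhn–Tucker system, merit function, total search problem, colored polynomial local search

**AMS subject classifications.** 90C34, 90C60, 68Q17, 65K05

## 1. Introduction.

Let $f:\Re^n\to\Re$ and $g:\Re^n\times\Re^m\to\Re$ be of class $C^2$, and let $\Omega=[a,b]\subset\Re^m$ be a box. The semi-infinite programming (SIP) problem with these data is

$$\min\{f(x):\ g(x,v)\le 0\ \text{ for all } v\in\Omega\}.\tag{1.1}$$

Qi, Wu, and Zhou [18], Qi, Ling, Tong, and Zhou [17], and Ni, Ling, Qi, and Teo [16] treat (1.1) without maximizing $g(x,\cdot)$ globally. They take the active indices as unknowns, require them to be stationary for $g(x,\cdot)$, and apply Newton's method to the resulting Karush–Kuhn–Tucker (KKT) system. In [16] feasibility is expressed by $\int_\Omega[g(x,v)]_+dv=0$, the integral is evaluated by quadrature, and the iteration is globalized by a merit function. Among the difficulties left open there are that a stationary point of the merit function need not solve the problem, and that high-dimensional index sets are not handled. One may therefore ask whether a better merit function exists, and how hard the system really is.

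For finitely many constraints, questions of this kind lead to the class PLS [10] of problems solvable by descent on an efficiently computable merit function. Finding stationary points is PLS-complete without constraints [9], and so is finding second-order points on polytopes [11]. Finding KKT points on a box is complete for $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ [7], even for explicit polynomials [1, 8]. First-order min-max equilibria are complete for the fixed point class PPAD [2, 3, 5]. For nonconvex SIP, bounds polynomial in $1/\epsilon$ are known under a regularity condition when the lower level satisfies a Polyak–Łojasiewicz inequality or is concave [14, 15].

We show that the general SIP system belongs to a different class, the class CPLS of Krajíček, Skelley, and Thapen [13]. It was introduced to describe the search problems provably total in the arithmetic theory $T^2_2$, and it has been studied in proof complexity [6, 19]. It contains PLS, and the inclusion is strict relative to an oracle. We know of no earlier problem of continuous optimization that is complete for it.

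Our results concern the system in Fritz John form, with feasibility tested at finitely many nodes. They assume known derivative bounds, a known feasible point, and a known bound on the points that pass the test.

First, solving the system to an accuracy written in binary lies in CPLS (Theorem 3.2). It is CPLS-hard for $n=3$ and linear $f$, both when $m=1$ and $g$ is evaluated by a circuit (Theorem 4.3), and when $m$ is large and $g$ is a quartic polynomial given by its coefficients (Theorem 4.6). So the problem is not in PLS unless $\mathrm{PLS}=\mathrm{CPLS}$.

Second, if the data are accessed by pointwise evaluations, the obstruction is unconditional. A deterministic descent method that stalls only at $\epsilon$-solutions within its initial level set must spend at least $c\epsilon^{-1/6}$ evaluations per iteration on some normalized problems (Theorem 4.8). This holds for every merit function and every choice of auxiliary variables. Conversely, a cost polynomial in $1/\epsilon$ and independent of $m$ is enough (Theorem 3.3).

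Section 2 gives the definitions and an algorithm. Section 3 derives the upper bounds from that algorithm. Section 4 constructs the hard problems, and section 5 contains comments.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\Pi_\Omega$ is the projection onto $\Omega$, and $I_N=\{0,\dots,N-1\}$.

## 2. The KKT system and a scanning algorithm.

Stationarity of an index is measured by

$$\phi(x,v)=v-\Pi_\Omega\big(v+\nabla_vg(x,v)\big).$$

We shall often use the following description: $|\phi_i|$ is the smaller of $|\partial g/\partial v_i|$ and the distance from $v_i$ to the end of $[a_i,b_i]$ toward which that derivative points. Let $\Omega_0\subset\Omega$ be a finite nonempty set of nodes.

**DEFINITION 2.1.** *An $\epsilon$-solution consists of a point $x$, indices $v^1,\dots,v^p\in\Omega$ with $0\le p\le n+1$, and numbers $u_0,\dots,u_p\ge0$ with sum one, such that*

$$\Big\|u_0\nabla f(x)+\sum_{j=1}^pu_j\nabla_xg(x,v^j)\Big\|\le\epsilon,\tag{2.1}$$

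$$|g(x,v^j)|\le\epsilon,\qquad\|\phi(x,v^j)\|\le\epsilon,\qquad j=1,\dots,p,\tag{2.2}$$

$$g(x,v)\le\epsilon\quad\text{for all }v\in\Omega_0.\tag{2.3}$$

For $\epsilon=0$ and $u_0>0$ this is the system of [16], with the integral replaced by a quadrature rule with positive weights. Dividing KKT multipliers by $1+\sum_{j\geq 1} u_j$ only reduces the residual. Hence our lower bounds also apply to the normalization $u_0=1$.

Let $L,R$ be positive integers and let $\epsilon<1$ be a power of two. We assume the following.

(A1) The gradients and Hessians of $f$ and $g$ have norm at most $L$ for $\|x\|\le R+1$ and $v\in\Omega$.

(A2) The point $x=0$ is feasible for (1.1).

(A3) If $\|x\|\ge R$, then $g(x,v)>\epsilon$ for some $v\in\Omega_0$.

Recall that the extended Mangasarian–Fromovitz constraint qualification (EMFCQ) holds at a feasible $x$ if some $d$ satisfies $d^T\nabla_xg(x,v)<0$ whenever $g(x,v)=0$. We do not assume it, but our hard problems will satisfy it.

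Put

$$\alpha=\frac{\epsilon^2}{8L},\qquad\delta=\frac{\epsilon^2}{64L^3},\qquad\eta=\frac{\delta\epsilon^2}{64L},$$

and let $h$ be the largest power of two not exceeding $\eta/(n+m)$. We take $a,b$ integral and list the grid $\Gamma=\Omega\cap h\mathbb Z^m$ lexicographically as $\omega_1,\dots,\omega_J$. Brackets $[\cdot]$ denote rounding to $h\mathbb Z^n$ or to $\Gamma$. Rounding moves a point by at most $\eta$.

An instance of the search problem **SIP-KKT** consists of $a,b,L,R,\epsilon$ and rational nodes $\Omega_0$, all in binary, together with a Boolean circuit. At grid points with $\|x\|\le R+1$, the circuit returns approximations $\tilde f,\tilde g,\tilde\nabla f,\tilde\nabla g$, with errors at most $\eta$, to functions satisfying (A1)–(A3). The task is to find an $\epsilon$-solution. In a *quartic instance*, $f$ and $g$ are polynomials of degree at most four, given by their rational coefficients. A valid $L$ and a circuit can then be computed in polynomial time.

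We use the levelled form of the defining problem of CPLS; see [13, 19].

**DEFINITION 2.2.** *Let $N$ be given in binary. The nodes are the pairs $(i,k)$ with level $0\le i\le N$ and $k\in I_N$. Circuits compute a successor $S_i(k)\in I_N$ for $i<N$, membership in a set of colors $C_i(k)\subset I_N$, and a color $E(k)\in I_N$. The task is to find one of the following:*

(C1) *a color $c\in C_0(0)$;*

(C2) *a triple $(i,k,c)$ with $c\in C_{i+1}(S_i(k))\setminus C_i(k)$;*

(C3) *a number $k$ with $E(k)\notin C_N(k)$.*

Following successors from $(0,0)$ shows that a solution exists. A reduction is a pair of polynomial-time maps that carry instances forward and solutions back. CPLS is the class of problems reducible to this one. Likewise, PLS consists of the problems reducible to the following: given circuits for a merit function and a step on bit strings, find a string at which the step does not decrease the merit.

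We now prepare the algorithm. An index $v\in\Gamma$ is *violated* at a grid point $x$ if $\tilde g(x,v)>\eta$. A violated index has $g(x,v)>0$, and any other has $g(x,v)\le2\eta$.

A pair $(x,V)$ is *admissible* if $x\in h\mathbb Z^n$, $\|x\|\le R+1$, $V\subset\Gamma$, $|V|\le n+1$, and $|\tilde g(x,v)|\le\alpha$ for all $v\in V$. Let $r=r(x,V)$ be the point of least norm in

$$\operatorname{conv}\big(\{\tilde\nabla f(x)\}\cup\{\tilde\nabla_xg(x,v):v\in V\}\big).$$

The pair is *terminal* if $\|x\|\ge R$ or $\|r\|\le\epsilon/2$. Otherwise its *trial point* is $y=[x-\delta r]$. For $v\in\Gamma$, let $V\oplus v$ be a subset of $V\cup\{v\}$ with at most $n+1$ elements and with the same point of least norm as $V\cup\{v\}$. It exists by Carathéodory's theorem.

**Algorithm 2.1.**

**Step 0.** (Initialization) Set $(x,V,l)=(0,\emptyset,0)$.

**Step 1.** (Stopping test) If $(x,V)$ is terminal, stop. Otherwise compute the trial point $y$.

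**Step 2.** (Acceptance) If $l=J$, replace $(x,V,l)$ by $(y,\emptyset,0)$ and go to Step 1.

**Step 3.** (Inspection of one index) Let $v=\omega_{l+1}$. If $v$ is violated at $x$, stop. Otherwise replace $(x,V,l)$ by $(x,V\oplus v,0)$ if $v$ is violated at $y$, and by $(x,V,l+1)$ if it is not. Go to Step 1.

*Remarks.* (1) The algorithm combines feasible directions [20] with an exchange of indices [4]. It may run for exponentially many iterations. What matters here is that its invariant can be refuted by exhibiting a single index.

(2) One iteration takes polynomial time. Rational convex quadratic programs can be solved exactly in polynomial time [12], which gives $r$ and its convex coefficients. The set $V\oplus v$ is then found by linear algebra.

## 3. Complexity analysis.

Assumptions (A1)–(A3) are in force in this section. Let $\tilde\phi$ denote $\phi$ formed with $\tilde\nabla_vg$, and put

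$$U(x,V)=\{[v]:v\in\Omega_0\}\cup\{[v-\tilde\phi(x,v)/L]:v\in V\}\subset\Gamma.$$

**LEMMA 3.1.** *Let $(x,V)$ be admissible.*

(i) *If it is not terminal, then $(y,\emptyset)$ is admissible and $\tilde f(y)\le\tilde f(x)-\delta\epsilon^2/8$.*

(ii) *If it is not terminal and $v$ is violated at $y$ but not at $x$, then $(x,V\oplus v)$ is admissible and $\|r(x,V\oplus v)\|<\|r(x,V)\|$.*

(iii) *If it is terminal and no member of $U(x,V)$ is violated at $x$, then $x$, $V$, and the convex coefficients of $r$ form an $\epsilon$-solution.*

*Proof.* For a nonterminal pair we have $\epsilon/2<\|r\|\le2L$, and so

$$\|y-x\|\le\delta\|r\|+\eta\le2\delta\|r\|\le4\delta L\le1.$$

Thus $\|y\|\le R+1$. Let $\psi$ be $f$ or one of the functions $g(\cdot,v)$, $v\in\Gamma$, and suppose that $r^T\tilde\nabla\psi(x)\ge\|r\|^2$. Taylor's formula gives

$$\tilde\psi(y)-\tilde\psi(x)\le-\delta\|r\|^2+\delta\eta\|r\|+L\eta+2L\delta^2\|r\|^2+2\eta\le-\tfrac{31}{32}\delta\|r\|^2+4L\eta\le-\frac{\delta\epsilon^2}8.\tag{3.1}$$

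The supposition holds for $f$ because $r$ has least norm. This proves (i).

In (ii) we have $\tilde g(y,v)>\tilde g(x,v)$, so (3.1) forces $r^T\tilde\nabla_xg(x,v)<\|r\|^2$. Adding this gradient therefore strictly reduces the least norm. Admissibility follows from

$$\alpha\ge\eta\ge\tilde g(x,v)\ge g(y,v)-4\delta L^2-\eta\ge-\alpha.$$

In (iii), every $v\in\Omega_0$ satisfies $g(x,v)\le2\eta+L\eta\le\epsilon$, which is (2.3). By (A3), $\|x\|<R$. Hence $\|r\|\le\epsilon/2$, and (2.1) follows. For $v\in V$ we have $|g(x,v)|\le\alpha+\eta\le\epsilon$.

It remains to bound $\phi=\phi(x,v)$. The point $v^+=v-\phi/L$ lies in $\Omega$, and the projection inequality gives $-\phi^T\nabla_vg(x,v)\ge\|\phi\|^2$. Therefore

$$g(x,v^+)\ge g(x,v)+\|\phi\|^2/(2L).$$

Since $v^+$ is within $2\eta$ of a member of $U(x,V)$, we have $g(x,v^+)\le4L\eta$. Thus $\|\phi\|^2\le2L(\alpha+5L\eta)\le\epsilon^2$. ∎

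The numbers $\tilde f(x)$ and $\|r\|^2$ are rationals whose numerators and denominators have at most $\ell$ bits, with $\ell$ polynomial in the size of the instance. The map $\xi\mapsto\lfloor4^\ell\xi\rfloor$ is strictly increasing on such numbers. Hence lists of them of a fixed polynomial length can be encoded by integers, in polynomial time, so that the lexicographic order is preserved.

**THEOREM 3.2.** *SIP-KKT belongs to CPLS.*

*Proof.* A *state* is any triple $(x,V,l)$ with $(x,V)$ admissible and $0\le l\le J$, whether or not Algorithm 2.1 reaches it. A state is *halting* if an iteration started there stops. A halting state is its own successor. The successor of any other state is the result of one iteration, which is again a state by Lemma 3.1.

By the same lemma, each iteration that does not stop decreases $(\tilde f(x),\|r\|^2,-l)$ lexicographically. So there is a nonnegative integer *rank*, computable in polynomial time, that increases strictly in each such iteration.

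The colors of a state $(x,V,l)$ are the indices violated at $x$ and, if $(x,V)$ is not terminal, those among $\omega_1,\dots,\omega_l$ that are violated at $y$. Every color of the successor is a color of the state. Indeed, Step 2 accepts $y$ only when $l=J$, and Step 3 either resets $l$ to zero or passes over an index that is not violated at $y$.

Choose $N$ of polynomial bit length such that all ranks, and the codes of all states and grid indices, lie in $I_N$. Let $0$ encode the initial state. Call a node $(i,k)$ *proper* if $k$ encodes a state that is halting or has rank at least $i$. A proper node receives the colors and the successor of its state. An improper node receives all colors and an arbitrary successor.

Successors of proper nodes are proper, so (C2) never occurs. By (A2), neither does (C1).

A proper node of level $N$ encodes a halting state. If this state stops in Step 3, let $E(k)=\omega_{l+1}$. If it stops in Step 1, let $E(k)$ be a member of $U(x,V)$ violated at $x$, if there is one. In all other cases let $E(k)=0$. A solution of type (C3) is then a terminal pair at which no member of $U(x,V)$ is violated. Lemma 3.1(iii) turns it into an $\epsilon$-solution. ∎

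*Remarks.* (1) For quartic instances one can drop (A2) and (A3) and accept a counterexample to either as an answer. The same proof applies. This gives a total problem with no promise, whose answers can be checked in rational arithmetic.

(2) If the constraints form a short explicit list, feasibility of $x$ can be checked directly. No colors are then needed, and $(\tilde f(x),\|r\|^2)$ serves as a merit function. The corresponding problem for finite programs therefore lies in PLS.

We next formalize merit function methods. Fix $n,\Omega,\Omega_0,L,R,\epsilon$. An *evaluation* at $(x,v)$ returns the germs of $f$ and $g$ there, and thus their values and all their derivatives.

A *descent scheme of cost $\kappa$* consists of an arbitrary set $\mathcal W$, an initial element $w_0$, a number $\gamma>0$, and three deterministic procedures. Given $w\in\mathcal W$, they return a merit value $\Psi(w)\ge0$, a next iterate $\mathcal N(w)\in\mathcal W$, and an output $\mathcal O(w)$. Each uses at most $\kappa$ evaluations, with no limit on other computation.

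The scheme is *sound* if, for all data satisfying (A1)–(A3) and all $w$ with $\Psi(w)\le\Psi(w_0)$,

$$\Psi(\mathcal N(w))\le\Psi(w)-\gamma\quad\text{or}\quad\mathcal O(w)\text{ is an }\epsilon\text{-solution}.\tag{3.2}$$

This is the usual sufficient decrease property on the initial level set. The number $\gamma$ may be arbitrarily small.

**THEOREM 3.3.** *There is a sound descent scheme of cost $O(nRL^4\epsilon^{-4})+|\Omega_0|$, independently of $m$. If $L$, $R$, and $1/\epsilon$ are polynomially bounded in the size of the instance, then SIP-KKT belongs to PLS.*

*Proof.* Round all evaluations to a fixed dyadic precision with error at most $\eta$. A *stack* is a list of admissible pairs $(x_0,V_0),\dots,(x_d,V_d)$ such that $x_0=0$ and, for $i<d$, the pair $(x_i,V_i)$ is nonterminal with trial point $x_{i+1}$. By Lemma 3.1(i),

$$d\le D:=\frac{24LR}{\delta\epsilon^2}=1536RL^4\epsilon^{-4}.$$

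Pad the list $(\|r(x_i,V_i)\|^2)_{i\le d}$ to length $D+1$ with entries $5L^2$. Let $\Psi$ be its lexicographic code, a nonnegative integer. The initial stack consists of $(0,\emptyset)$. Lists that are not stacks receive a larger merit than every stack and are sent to the initial one.

If the last pair of a stack is not terminal, append $(y,\emptyset)$. This decreases $\Psi$, because $\|r\|^2\le4L^2$.

If the last pair is terminal, then by Lemma 3.1(iii) either it gives an $\epsilon$-solution, or some $v\in U(x_d,V_d)$ is violated at $x_d$. By (A2), such a $v$ is not violated at $x_0$. So for some $i<d$ it is violated at $x_{i+1}$ but not at $x_i$. Replace $V_i$ by $V_i\oplus v$ and delete all later pairs. By Lemma 3.1(ii), $\Psi$ decreases.

Thus (3.2) holds with $\gamma=1$. Each procedure uses $O(nD)+|\Omega_0|$ evaluations, and it runs in polynomial time if $D$ is polynomially bounded. ∎

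## 4. Hard problems.

Embedding a graph of exponential size in a smooth function is the method of [7, 9]. The new point here is that the colors become indices of the constraint.

### 4.1. A one-dimensional index set.

An instance of Definition 2.2 is in *normal form* if $N\ge3$ and

$$C_0(k)=\emptyset,\qquad C_N(k)=\{k\},\qquad E(k)=k\qquad\text{for all }k.$$

Only (C2) can then occur.

Every instance reduces to one in normal form. Add a colorless first level, all of whose nodes lead to the old node $(0,0)$. Add a last level whose node $k$ has the single color $k$, and let node $k$ of the old last level lead to $E(k)$. This raises $N$ by two. Give the two new nodes on each old level all colors and any successor. A solution of type (C2) on the first, an intermediate, or the last transition is then an old solution of type (C1), (C2), or (C3), respectively.

Fix an instance in normal form. Let $\theta(s)=10s^3-15s^4+6s^5$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. This function is $C^2$. With $w=s(1-s)\in[0,1/4]$ we have $\theta'=30w^2$ and $\theta(1-\theta)=w^3(10+15w+36w^2)\le4w^2$. Hence

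$$7\theta(1-\theta)\le\theta'\le2.\tag{4.1}$$

The function $\beta(s)=\theta(2-5|s|)$ equals $1$ for $|s|\le1/5$ and $0$ for $|s|\ge2/5$. Write $x=(t,y_1,y_2)$, let $\Omega=[0,N]$, and put

$$\chi[A](v)=1-\sum_{c\in A}\beta(v-c)\quad(A\subset I_N),\qquad b_k=\beta(y_1-k)\beta(y_2-k),$$

$$M_i=\sum_k\chi[C_i(k)]\,b_k,\qquad M_*=\sum_k25(v-k)^2b_k.$$

Since $1-\beta(s)\le25s^2$, we have $M_N\le M_*$.

We define a function $M(x,v)\ge0$ on unit intervals of $t$. On the interval $[j,j+1]$ we write $\vartheta=\theta(t-j)$. For $0\le i<N$, abbreviate

$$k'=S_i(k),\qquad\chi_k=\chi[C_i(k)],\qquad\chi_k^+=\chi[C_{i+1}(k)],\qquad\bar\chi_k=\chi[C_i(k)\cup C_{i+1}(k')].$$

On the four consecutive unit intervals of $[4i,4i+4]$, let $M$ be, in turn,

$$\sum_k\big((1-\vartheta)\chi_k+\vartheta\bar\chi_k\big)b_k,\tag{4.2}$$

$$\sum_k\bar\chi_k\,\beta(y_1-k)\,\beta\big(y_2-k-\vartheta\cdot(k'-k)\big),\tag{4.3}$$

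$$(1-\vartheta)\sum_k\bar\chi_k\,\beta(y_1-k)\beta(y_2-k')+\vartheta\sum_k\chi_k^+\,\beta\Big(\frac{y_1-k}{5N}\Big)\beta(y_2-k),\tag{4.4}$$

$$\sum_k\chi_k^+\,\beta\Big(\frac{y_1-k}{\varrho}\Big)\beta(y_2-k),\qquad\varrho=5N(1-\vartheta)+\vartheta.\tag{4.5}$$

Each node thus owns a tube. The tube acquires the colors of its successor, moves to the successor's row, is absorbed into that row, and contracts to the successor's position.

At the two ends, let

$$M=\begin{cases}\vartheta M_0,&-1\le t\le0,\\(1-\vartheta)M_N+\vartheta M_*,&4N\le t\le4N+1,\\(1-\vartheta)M_*,&4N+1\le t\le4N+2,\end{cases}\tag{4.6}$$

and let $M=0$ for all other $t$. Our problem is

$$f(x)=-t,\qquad g(x,v)=1-(t+2)M(x,v).\tag{4.7}$$

The pieces agree at integer $t$, where $\vartheta'$ and $\vartheta''$ vanish. So $g$ is $C^2$. Near any point, each sum has at most one nonzero term, which is found by rounding $y_1$, $y_2$, or $v$. Hence $g$ and $\nabla g$ can be computed exactly at rational points in polynomial time. For $v\in\Omega$, the first and second derivatives are $O(N^3)$. Finally,

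$$g(0,v)=-1,\qquad g(x,v)=1\ \text{ if }\|x\|\ge6N.\tag{4.8}$$

Call $v\in\Omega$ *nearly active* at $x$ if $|g(x,v)|\le1/4$, and *critical* if also $|\phi(x,v)|\le1/(10N)$. Let $\pi(x,v)=(\lfloor t/4\rfloor,k,c)$, where $k$ and $c$ are the integers nearest to $y_1$ and $v$.

**LEMMA 4.1.** *Let $v^1,\dots,v^p$ be critical at $x$, with $p$ arbitrary. Suppose that a convex combination of $\nabla f(x)$ and the vectors $\nabla_xg(x,v^j)$ has norm at most $1/(50N^2)$. Then some triple $\pi(x,v^j)$ satisfies* (C2).

*Proof.* Since $\|\nabla f\|=1$, we have $p\ge1$. A nearly active $v$ satisfies $(t+2)M\ge3/4$. Hence $1\le t+2\le6N$ and $M\ge1/(8N)$.

We first exclude the last interval in (4.6). There $M=\mu(v-k)^2$, where $k\in I_N$ and $0<\mu\le25$ depend only on $x$. A nearly active $v$ has $|v-k|\ge(200N)^{-1/2}>1/(10N)$. The derivative $\partial_vg$ points toward $k$ and has modulus $2(t+2)M/|v-k|\ge3/(2N)$. Thus $|\phi|>1/(10N)$, and $v$ is not critical.

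On every other interval we choose a vector $d$ that depends only on $x$.

- In (4.3), let $k$ be the integer nearest to $y_1$, and take $d=(1,0,\vartheta'\cdot(k'-k))$. Then $d^T\nabla_xM=0$.
- In (4.5), let $k$ be the integer nearest to $y_2$, and take $d=(1,(y_1-k)\varrho'/\varrho,0)$. Again $d^T\nabla_xM=0$. Here $|y_1-k|\le2\varrho/5$ and $|\varrho'|\le10N$.
- Elsewhere take $d=(1,0,0)$.

In all cases $\|d\|\le5N$ and $d^T\nabla f=-1$.

On the first two intervals of (4.6) we have $\partial_tM\ge0$. The same holds in (4.4). Indeed, if term $k$ of the first sum is nonzero, then $|y_1-k'|\le N$, and term $k'$ of the second sum is at least as large because $\chi^+_{k'}\ge\bar\chi_k$. In (4.2),

$$\partial_tM=-\vartheta'\sum_kb_k\sum_{c\in C_{i+1}(k')\setminus C_i(k)}\beta(v-c),$$

which vanishes unless $\pi(x,v)$ satisfies (C2).

Apart from this last exception, every nearly active $v$ therefore satisfies

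$$d^T\nabla_xg(x,v)=-M-(t+2)\,d^T\nabla_xM\le-\frac1{8N}.\tag{4.9}$$

If no triple $\pi(x,v^j)$ satisfied (C2), every convex combination would have norm at least $1/(40N^2)$, a contradiction. ∎

**LEMMA 4.2.** *If $g(x,\cdot)\le1/4$ on $\Omega$, then some $d$ with $\|d\|\le5N$ satisfies $d^T\nabla_xg(x,v)\le-1/(8N)$ for all nearly active $v$.*

*Proof.* The hypothesis gives $(t+2)M\ge3/4$ on all of $\Omega$. This excludes the last interval of (4.6), where $M$ vanishes at an integer $v$.

By the proof of (4.9), only (4.2) remains, with $b_k>0$ and $C_{i+1}(k')\ne\emptyset$. As $M$ has no zero in $\Omega$, the set $C_i(k)$ is empty. Hence $M=Ab_k$, where $A=1-\vartheta\psi(v)$ and $\psi=1-\bar\chi_k$ has maximum $1$.

Take $d=(-1,k-y_1,k-y_2)$. By (4.1), $-s\beta'(s)\ge7\beta(s)(1-\beta(s))$, and therefore $d^T\nabla_x\log b_k\ge7(1-b_k)$.

Let $v$ be nearly active. From $(t+2)(1-\vartheta)b_k\ge3/4$ and $(t+2)Ab_k\le5/4$ we get $(1-\vartheta)/A\ge3/5$ and $Ab_k\le5/8$. By (4.1) again, $d^T\nabla_x\log A=\vartheta'\psi/A\ge4(1-A)$. Altogether,

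$$d^T\nabla_x\log\big((t+2)M\big)\ge-\tfrac12+4(1-Ab_k)\ge1.$$

Thus $d^T\nabla_xg\le-3/4$. ∎

**THEOREM 4.3.** *SIP-KKT is CPLS-complete. It is hard even if $n=3$, $m=1$, $f$ is linear, the origin is strictly feasible, and EMFCQ holds at every feasible point.*

*Proof.* Membership is Theorem 3.2. For hardness, use (4.7) with $\Omega_0=\{0\}$, $R=6N$, $L=O(N^3)$, and the largest power of two $\epsilon\le1/(50N^2)$. By (4.8), the origin is strictly feasible and (A3) holds. Lemma 4.2 gives EMFCQ. By Lemma 4.1, testing the triples $\pi(x,v^j)$ of an $\epsilon$-solution yields a solution of type (C2). ∎

### 4.2. Quartic constraints.

We now remove the circuit from the input by letting the lower-level problem evaluate it.

A *program* with input $\xi$ is a sequence of instructions $z_k=q_k(\xi,z_1,\dots,z_{k-1})$, $k=1,\dots,\ell$, where each $q_k$ is a rational polynomial of degree at most two. Its output is the polynomial $P(\xi)=z_\ell$. For a function $F$ we write $|F|_1=|F|+\|\nabla F\|$, pointwise. Let $\xi=(x,v)$ and $K=[-8N,8N]^4$. Formula (4.7) defines $g$ on all of $\Re^4$.

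**LEMMA 4.4.** *Given an instance in normal form and a rational $\zeta\in(0,1)$, one can construct in polynomial time a program with $|P-g|_1\le\zeta$ on $K$, together with an integer $B$ that bounds all $|z_k|$ on $K$.*

*Proof.* After scaling arguments and values by factors $N^{O(1)}$, we may assume that the cube is $[-1,1]^4$ and that $g$ and its first two derivatives are bounded by one on $[-2,2]^4$. Let $\mu=2^{-q}$, where $q\ge1$ is chosen at the end. In this proof, "polynomial" means polynomial in $q$ and the size of the input.

*Signs.* The odd polynomial $\sigma(s)=(3s-s^3)/2$ is increasing on $[-1,1]$ and maps this interval onto itself. It satisfies $\sigma'=\frac32(1-s^2)$ and $1-\sigma^2=(1-s^2)^2(1-s^2/4)$. So its $j$th iterate satisfies, on $[-1,1]$,

$$|\sigma_j(s)-\operatorname{sign}s|\le(1-s^2)^{2^j},\qquad0\le\sigma_j'(s)\le2^j(1-s^2)^{2^j-1}.\tag{4.10}$$

*Cells.* For $\iota\in\{0,1\}$, the points of $2\mu\mathbb Z-\iota\mu$ divide the line into cells. Call $s\in[-1,1]$ *$\iota$-good* if its distance from these points is at least $\mu/3$. Put

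$$c_{l,\iota}(s)=\cos\big(2^{l-2}\pi(s+2+\iota\mu)\big).$$

At an $\iota$-good point, the numbers $c_{0,\iota},\dots,c_{q,\iota}$ have modulus at least $\mu/6$, and their signs are the Gray code of the cell. At any other point, $c_{q+2,\iota}\ge1/2$. Moreover, $c_{q+2,1}=-c_{q+2,0}$.

Approximate $c_{0,\iota}$ by a rational polynomial with values in $[-1,1]$, obtained by rounding and slightly shrinking a Taylor polynomial. Then apply the recursion $c_{l+1}=2c_l^2-1$, which amplifies errors in values and derivatives by $2^{O(q)}$. This gives programs of polynomial size for functions $\tilde c_{l,\iota}$ with values in $[-1,1]$ and $|\tilde c_{l,\iota}-c_{l,\iota}|_1\le\mu/12$. We take $\tilde c_{q+2,1}=-\tilde c_{q+2,0}$.

*Local approximations.* For $\iota\in\{0,1\}^4$, call $\xi$ $\iota$-good if each $\xi_i$ is $\iota_i$-good. From the signs that identify a four-dimensional cell, a Boolean circuit of polynomial size computes, within $\mu^2$, the coefficients of the affine Taylor polynomial of $g$ at the center of the cell.

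Write this circuit with NAND gates, and replace each gate by $(s,s')\mapsto1-ss'$. Assemble the coefficients linearly from the output bits. This gives a polynomial map on a unit cube, whose Lipschitz constant has polynomial bit length. Feed it the numbers $(1+\sigma_{j'}(\tilde c_{l,\iota_i}(\xi_i)))/2$, and evaluate the resulting affine function at $\xi$. Call the result $A_\iota(\xi)$.

At $\iota$-good points the arguments of $\sigma_{j'}$ have the correct signs and modulus at least $\mu/12$. By (4.10), a polynomially large $j'$ therefore gives

$$|A_\iota-g|=O(\mu^2),\qquad\|\nabla A_\iota-\nabla g\|=O(\mu)\qquad\text{at }\iota\text{-good points}.\tag{4.11}$$

On the whole cube, $|A_\iota-g|_1\le2^\lambda$ for a polynomially bounded integer $\lambda\ge q$.

*Gluing.* Let $j$ be the least integer with $2^j\ge20\lambda$, and put

$$w_\iota(\xi)=\prod_{i=1}^4\frac{1-\sigma_j(\tilde c_{q+2,\iota_i}(\xi_i))}2,\qquad P=\sum_\iota w_\iota A_\iota.$$

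The sixteen weights are nonnegative and sum to one. Hence $P-g=\sum_\iota w_\iota(A_\iota-g)$. Also $\|\nabla w_\iota\|=O(\lambda/\mu)$.

If $\xi$ is $\iota$-good, (4.11) gives $|w_\iota(A_\iota-g)|_1=O(\lambda\mu)$. Otherwise one argument of $\sigma_j$ is at least $1/3$. Since $(8/9)^{2^j-1}\le2^{-3\lambda}$, (4.10) gives $|w_\iota|_1=O(\lambda\mu^{-1}2^{-3\lambda})$, and the same bound follows.

Thus $|P-g|_1=O(\lambda2^{-q})$, which is as small as required for a polynomially large $q$. By construction, all intermediate values have bounds of polynomial bit length. ∎

The next lemma enforces the instructions by penalties with rapidly decreasing weights. This device is used for KKT points of polynomials in [1, 8].

**LEMMA 4.5.** *Let a program have all values bounded by an integer $B$ on $K$, let $Z=[-B-2,B+2]^\ell$, and let $\zeta\in(0,1)$ be rational. One can compute in polynomial time positive rationals $W_k$ and $\tau<1$ such that*

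$$H(\xi,z)=z_\ell-\sum_{k=1}^\ell W_k\big(z_k-q_k(\xi,z)\big)^2$$

*has the following property. If $\xi\in K$, $z\in Z$, and $\|z-\Pi_Z(z+\nabla_zH)\|\le\tau$, then*

$$|H(\xi,z)-P(\xi)|+\|\nabla_\xi H(\xi,z)-\nabla P(\xi)\|\le\zeta.$$

*Proof.* Let $D\ge B+2$ bound the values, gradients, and Hessians of all $q_k$ on $K\times Z$. Let $z(\xi,e)$ be the result of the perturbed instructions $z_k=q_k+e_k$.

There is an integer $\Lambda=(\ell D)^{O(\ell)}$ with the following property. For $\xi\in K$ and $\|e\|_\infty\le1/\Lambda$, we have $\|z(\xi,e)-z(\xi,0)\|_\infty\le1$, and the first and second derivatives of $z(\xi,e)$ have norm at most $\Lambda$. This follows by induction on the instructions. As long as the run stays in $Z$, one instruction multiplies the bounds on the deviation and on the first derivatives by $O(\ell D)$. It multiplies the bound on the second derivatives by the same factor, after the square of the bound on the first derivatives has been added.

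Set

$$\tau=\frac\zeta{4\ell\Lambda},\qquad W_k=\Big(\frac{4\ell D^2}\tau\Big)^{\ell+1-k}.$$

Let $(\xi,z)$ satisfy the hypothesis, and put $e_k=z_k-q_k(\xi,z)$. Then $z=z(\xi,e)$ and $|e_k|\le2D$. Consequently,

$$\Big|\frac{\partial H}{\partial z_k}+2W_ke_k\Big|\le1+4D^2\sum_{l>k}W_l\le\tau W_k.$$

We claim that $|e_k|\le\tau$ for all $k$. Otherwise let $k$ be the first exception. The earlier errors are at most $1/\Lambda$, so $|q_k|\le B+1$. The derivative $\partial H/\partial z_k$ points from $z_k$ toward $q_k$ and has modulus greater than $\tau W_k\ge1$. The $k$th component of the projected residual is therefore at least $\min\{1,|e_k|\}>\tau$ in modulus, a contradiction.

It follows that $\|z\|_\infty\le B+1$. The projection is then inactive, and $\|\nabla_zH\|\le\tau$. Differentiate the identity

$$H(\xi,z(\xi,e))=z_\ell(\xi,e)-\sum_kW_ke_k^2.$$

The derivative in $\xi$ gives $\|\nabla_\xi H-\nabla_\xi z_\ell(\xi,e)\|\le\Lambda\tau$. The derivative in $e_k$ gives $2W_k|e_k|\le\Lambda+\Lambda\tau$, whence $\sum_kW_ke_k^2\le\ell\Lambda\tau$. Finally, $z_\ell(\xi,e)$ differs from $P(\xi)$ by at most $\ell\Lambda\tau$, both in value and in $\xi$-gradient. The four errors sum to at most $\zeta$. ∎

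**THEOREM 4.6.** *SIP-KKT is CPLS-complete for quartic instances. It is hard even if $n=3$, $f$ is linear, the origin is strictly feasible, and EMFCQ holds at every feasible point. The dimension $m$ is part of the input.*

*Proof.* Only hardness remains to be shown. Apply Lemmas 4.4 and 4.5 with $\zeta=1/(200N^2)$. We arrange that $x$ occurs only in three initial instructions that copy its coordinates. Then $H$ is quadratic in $x$, and we can compute $\Lambda_0\ge1$ such that $H\ge-\Lambda_0(1+\|x\|^2)$ on $\Re^3\times[0,N]\times Z$.

Let $\Lambda_1=30\Lambda_0$, keep $f=-t$, and define the quartic

$$\hat g\big(x,(v,z,s)\big)=H(x,v,z)+\Lambda_1s\,(\|x\|^2-49N^2),\qquad(v,z,s)\in[0,N]\times Z\times[0,1].$$

Then

$$\hat g\ge1\quad\text{if }\|x\|\ge8N\text{ and }s\ge1/2.\tag{4.12}$$

Take $R=8N$ and a single node with $s=1$, so that (A3) holds. Let $\epsilon$ be the largest power of two not exceeding $\min\{\tau,\zeta/(49N^2\Lambda_1)\}$.

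A maximizer of $H$ over $Z$ has zero projected residual. Hence

$$\big|\max_{z\in Z}H(x,v,z)-g(x,v)\big|\le2\zeta\quad\text{on }K.\tag{4.13}$$

By (4.8), the origin is strictly feasible.

*Claim.* If $(v,z,s)$ satisfies (2.2) for $\hat g$ at $x$, then $v$ is critical for $g$ at $x$, and $\|\nabla_x\hat g-\nabla_xg\|\le3\zeta$.

To prove this, put $\nu=\partial_s\hat g=\Lambda_1(\|x\|^2-49N^2)$. If $\|x\|\ge8N$, then $\nu\ge1$. This forces $s\ge1-\epsilon$, and (4.12) contradicts (2.2). Thus $(x,v)\in K$, and $H$ is within $2\zeta$ of $g$ in value and in $\xi$-gradient.

If $\nu<0$, then $\min\{s,|\nu|\}\le\epsilon$. In all cases, therefore, $s\nu\ge-\zeta$. Hence $g(x,v)\le\epsilon+3\zeta<1$, and (4.8) gives $\|x\|<6N$. Now $\nu\le-1$, so $s\le\epsilon$. The term $s\nu$ and its $x$-gradient thus have norm at most $\zeta$. We obtain the gradient estimate, together with $|g|\le\epsilon+3\zeta$ and $|\phi|\le\epsilon+2\zeta$. The claim follows.

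By the claim, an $\epsilon$-solution for $\hat g$ gives critical indices for $g$ and a convex combination of norm at most $\epsilon+3\zeta\le1/(50N^2)$. Lemma 4.1 then yields a solution of type (C2).

Finally, let $x$ be feasible for $\hat g$. By (4.12) and (4.13), $g(x,\cdot)\le2\zeta$ on $[0,N]$. Active indices maximize $\hat g(x,\cdot)$, so the claim applies to them. The vector $d$ of Lemma 4.2 satisfies, at each of them,

$$d^T\nabla_x\hat g\le-\frac1{8N}+15N\zeta<0.$$

This is EMFCQ. ∎

*Remark.* Neither hardness proof uses (2.3) or the bound on $p$. Both therefore apply if the feasibility test is omitted, is based on other nodes, or is replaced by the exact integral.

### 4.3. The cost of a merit function.

The combinatorial argument below is a version of the known separation of CPLS from PLS [13, 19]. We include it to obtain an explicit bound.

Consider instances in normal form with a fixed $N$. A *question* asks for a value $S_i(k)$, or whether $c\in C_i(k)$. A set $\rho$ of questions with answers is *legal* if the nodes can be labeled by elements of $I_N\cup\{\bot\}$ so that:

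- level $0$ has label $\bot$, and $(N,k)$ has label $k$;
- the two ends of every successor edge recorded in $\rho$ have the same label;
- a recorded answer to "$c\in C_i(k)$?" is positive exactly when $(i,k)$ has label $c$.

Subsets of legal sets are legal. Every legal set extends to a full instance in normal form. No legal set contains the three answers that certify (C2).

**LEMMA 4.7.** *If $\rho$ is legal and $|\rho|\le N-2$, then every further question has an answer that keeps it legal.*

*Proof.* Answer a question about a color according to the label. Suppose that a new value $S_i(k)$ is requested.

If $i+1<N$, choose a node of level $i+1$ not mentioned in $\rho$, give it the label of $(i,k)$, and return it. If $i+1=N$ and $(i,k)$ has a label $c\in I_N$, return $c$.

In the remaining case, consider the connected component of $(N-1,k)$ in the graph of recorded edges. All its labels are $\bot$, so it misses level $N$. It has at most $N-2$ edges, so it misses level $0$. Relabel it with a color $c$ that occurs in no color question of $\rho$, and return $c$. ∎

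**THEOREM 4.8.** *There is an absolute constant $c>0$ with the following property. Let $n=3$, $\Omega=[0,1]^m$, and $L=R=1$, with $m\ge1$ and $\Omega_0$ arbitrary. For all sufficiently small $\epsilon$, every sound descent scheme has cost at least $c\epsilon^{-1/6}$.*

*Proof.* For a large absolute constant $c_1$, let $N=\lfloor(10c_1\epsilon)^{-1/6}\rfloor$ and $A=c_1N^5$, so that $A\epsilon\le1/(10N)$. For each instance in normal form, rescale (4.7) to the data

$$f(6Nx)/A,\qquad g(6Nx,Nv_1)/A.$$

They satisfy (A1)–(A3). Scaled back, an $\epsilon$-solution has $|g|\le A\epsilon$ and $|\phi|\le A\epsilon$ at its indices, and gradient residual at most $A\epsilon/(6N)\le1/(60N^2)$. So Lemma 4.1 applies to it.

The germ of $g$ at any point is determined by at most $c_0$ questions, where $c_0$ is an absolute constant. Suppose that a sound scheme has cost $\kappa$ with $5c_0\kappa+9\le N-2$.

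Run $\Psi$ on $w_0$, answering by Lemma 4.7, and let $\rho_0$ be the set of answers. Consider all pairs $(w,\rho)$ such that $\rho$ is legal and is the union of $\rho_0$ and the answers in a complete run of $\Psi$ on $w$. Each pair determines a nonnegative merit value. Choose one whose value is at most that of $(w_0,\rho_0)$ and exceeds the infimum by less than $\gamma$.

Using Lemma 4.7, extend $\rho$ by running $\mathcal N(w)$, $\Psi(\mathcal N(w))$, and $\mathcal O(w)$. Then ask the at most nine questions that decide whether the triples $\pi(x,v^j)$ of the output, scaled back, satisfy (C2). The resulting set is legal, so none of them does. Complete this set to a full instance in normal form.

By Lemma 4.1, $\mathcal O(w)$ is not an $\epsilon$-solution of the corresponding problem. Since $\Psi(w)\le\Psi(w_0)$, soundness gives $\Psi(\mathcal N(w))\le\Psi(w)-\gamma$. But $\rho_0$ together with the answers used for $\Psi(\mathcal N(w))$ is legal. It thus defines a pair with value below the infimum, a contradiction.

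Hence $\kappa>(N-11)/(5c_0)$. ∎

## 5. Comments.

Theorem 4.8 shows that the spurious stationary points discussed in [16] cannot be removed just by changing the merit function. Every descent scheme with a bounded number of evaluations per iteration, such as one based on a fixed quadrature rule, fails (3.2) at a sufficiently fine accuracy. This is a worst-case statement about level sets. It does not conflict with the local superlinear convergence proved in [16]. By Theorem 3.3, the necessary work per iteration does not grow with the dimension of the index set, although that theorem gives no useful bound on the number of iterations.

The upper bounds are proved for Fritz John multipliers and for feasibility at the nodes. An $\epsilon$-solution need not be nearly feasible on all of $\Omega$. For the system with the exact integral we have proved hardness only.

We do not know whether CPLS-hardness holds for two decision variables, or for constraints of degree two or three. The optimal exponent in the cost of a sound descent scheme lies between $1/6$ and $4$ for $n=3$, and its value is also open.
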